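# A Sharp Lower Bound for Fixed Effects in Permanental Processes with a Differentiable Matérn Field on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how accurately fixed effects can be recovered from a permanental process with intensity $\frac c2(X\beta+g)^2$. We take $g$ to be a Matérn process of smoothness $\nu>1$ on a fixed interval, put $\alpha=\nu+\frac12$, and let $c\to\infty$. If two covariates fail to belong to the Reproducing Kernel Hilbert Space (RKHS) of $g$ only on opposite sides of some subinterval, then every procedure mistakes the relative sign of their coefficients with worst-case probability at least $c^{-(\alpha^2-2)/(4\alpha)-o(1)}$, however rough the covariates are. For every $\nu>1$, this exponent is attained for power-cusp covariates whose coefficients are bounded away from zero and infinity. For these covariates we find the exact minimax exponent under every power loss, taken modulo a global sign. The risk can be polynomially larger than in the corresponding log-Gaussian Cox model.

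**Keywords:** Point processes, Reproducing Kernel Hilbert Spaces, minimax lower bounds, strong Szegő theorem.

## 1. Introduction

Event times, or event positions along a transect, are often modeled by a Poisson process whose intensity is itself random. The log-Gaussian Cox process builds the intensity by exponentiating a Gaussian process [15], and the permanental process builds it from squares [14]. The square is attractive because the representer theorem then makes penalized likelihood a finite-dimensional problem [6, 17]. LeDuc [12] extended this approach to the model
$$
\lambda(s)=\frac c2 f(s)^2,\qquad f(s)=\sum_{j=1}^p\beta_jx_j(s)+g(s),\qquad g\sim\mathcal{GP}(0,k). \tag{1}
$$
He showed that an estimate of $\beta$ can be read off from the fitted function, even when the covariates $x_j$ lie outside the RKHS $\mathcal H_K$ of $k$. The accuracy of this recovery, and the comparison with log-Gaussian models, were left for future work.

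We ask how accurately any method can recover $\beta$ when the domain is fixed and $c\to\infty$, so that the expected number of events is of order $c$. Two limitations are immediate. The vectors $\beta$ and $-\beta$ give the same law. Also, by the Cameron–Martin theorem, the coefficient of a covariate in $\mathcal H_K$ cannot be estimated consistently. This need for rough covariates is well understood in linear regression with Gaussian process errors [2, 4].

In this paper we find a third limitation, which roughness does not remove. Let $g$ be a Matérn process of smoothness $\nu>1$ on $[0,1]$, and put
$$
\alpha=\nu+\frac12,\qquad \kappa=\frac{\alpha^2-2}{4\alpha}.
$$
If the rough parts of two covariates lie on opposite sides of an interval, every procedure gets the relative sign of their coefficients wrong with worst-case probability at least $c^{-\kappa-o(1)}$ (Proposition 2.1).

The exponent is exact for the cusps $x_j(s)=|s-a_j|^\theta$, where $0<\theta<1$, $p\ge2$ and $1\le|\beta_j|\le2$ (Proposition 3.1). For these covariates and every $q>0$, Corollary 3.1 gives
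$$
\inf_{\hat\beta}\sup_\beta\ \mathbb E_\beta\min_\pm|\hat\beta\mp\beta|^q=c^{-\min\{q(\nu-\theta)/(2\alpha),\ \kappa\}+o(1)}. \tag{2}
$$
For example, with $\nu=3/2$ and $\theta=1/2$ the best mean squared error is $c^{-1/4+o(1)}$. The log-Gaussian model with the same latent function admits $c^{-1/2+o(1)}$ (Proposition 3.2). We know of no earlier published rate for this sign ambiguity.

The ambiguity is related to the nodal line problem, which has been discussed as a difficulty in fitting squared-link models [10]. Our bound concerns the information in the data, so it applies to the estimator of [12] and to any refinement of it.

The proofs use several known ideas. The lower bound imitates the reflection principle for Brownian motion. A differentiable path can be reflected only near a point where its derivatives also nearly vanish. We measure the cost of doing so by a past–future mutual information, using the classical links between this quantity, canonical correlations and the strong Szegő theorem [7, 9, 13]. Related estimates for fractional Brownian motion are in [16]. The upper bound recovers $\pm f$ locally and joins the pieces, as in deterministic real phase retrieval [3, 5]. Where the pieces cannot be joined, it uses correlations on many scales, which we compute by a Lamperti transformation [11]. These two different calculations give the same exponent.

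## 2. A Lower Bound by Reflection

We first show that the latent process is rarely near zero. We then construct an approximate reflection at a single point, and finally add up the reflections over all possible points.

### 2.1. Assumptions

Throughout, $\Omega=[0,1]$, $\nu>1$, and $g$ is the centered stationary Gaussian process with
$$
k(s,t)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\xi(s-t)}S(\xi)\,d\xi,\qquad S(\xi)=(1+\xi^2)^{-\alpha}.
$$
Thus $\mathcal H_K$ is the Sobolev space $H^\alpha(\Omega)$. The covariates are continuous, and $X\beta=\sum_j\beta_jx_j$. Given $g$, we observe a Poisson process on $\Omega$ with the intensity in (1). Its unconditional law is $P_\beta$. The kernel, the covariates and $c$ are known.

The overlap $\|P\wedge Q\|=1-\mathrm{TV}(P,Q)$ is the smallest sum of the two error probabilities of a test between $P$ and $Q$. The Poisson laws with intensities $\frac c2f^2$ and $\frac c2\tilde f^2$ have Hellinger affinity $\exp(-\frac c4\||f|-|\tilde f|\|_2^2)$. They therefore satisfy
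$$
\mathrm{TV}\le \sqrt c\,\big\||f|-|\tilde f|\big\|_2. \tag{3}
$$

Each argument uses a fixed $\eta\in(0,1/10)$, which is sent to zero last, and a mesh $w$, which is a negative power of $c$. We put
$$
m=\lceil\nu\rceil,\qquad L=w^{-\eta(\nu-1)/2},
$$
and fix $\nu'\in(m-1,\nu)$ so close to $\nu$ that $w^{\nu'}\le L^{1/4}w^\nu$. Constants $C$ may depend on $\eta$ but not on $c$, and $c$ is always large. An event holds *with overwhelming probability* if its complement has probability $O(c^{-A})$ for every $A$.

Let $\|\cdot\|_{\nu'}$ be the Hölder norm of order $\nu'$. Since $\|g\|_{\nu'}$ is almost surely finite, Fernique's theorem gives $\|g\|_{\nu'}\le\log c$ with overwhelming probability. On an interval $W$ of length at most $3w$, a function $F$ is within $Cw^{\nu'}\|F\|_{\nu'}$ of a Taylor polynomial of degree less than $m$. If $W'\subset W$ is an interval of length $w$, equivalence of norms on such polynomials gives
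$$
\max_{0\le j<m}w^j\sup_W|F^{(j)}|\le C\Big(w^{-1/2}\|F\|_{L^2(W')}+w^{\nu'}\|F\|_{\nu'}\Big). \tag{4}
$$

We also use Szegő's two limit theorems [8]. Let $\mathsf s\ge0$ be a continuous function on the circle with integrable logarithm. Let $l_j$ be the Fourier coefficients of $\log\mathsf s$, and let $D_n(\mathsf s)$ be the $n\times n$ Toeplitz determinant of $\mathsf s$. The first theorem states that $n^{-1}\log D_n(\mathsf s)\to l_0$. The strong theorem states that, if $\mathsf s$ is smooth and positive,
$$
\log D_n(\mathsf s)-nl_0\to\sum_{j\ge1}j|l_j|^2. \tag{5}
$$

### 2.2. Near-Zeros of the Latent Process

Call a grid point $t\in w\mathbb Z\cap\Omega$ a *near-zero* of $F$ if $|F(t)|\le Lw^\nu$. The following is a local nondeterminism argument in the sense of [1].

**Lemma 2.1.** *There is an integer $M=M(\eta,\nu)$ such that, for every deterministic function $u$, the near-zeros of $u+g$ can be covered by $M$ intervals of length $w^{1-\eta}$ with probability at least $1-w^{\alpha^2}$.*

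*Proof.* The process $g$ is a moving average of white noise with kernel $s^{\alpha-1}e^{-s}1_{s>0}/\Gamma(\alpha)$. Hence, for $d\le1$, the conditional variance of $g(t)$ given $g$ on $(-\infty,t-d]$ is at least $d^{2\nu}/C$. The conditional probability that $t$ is a near-zero is then at most $CL(w/d)^\nu$.

If no cover exists, there are near-zeros $t_0<\dots<t_M$ whose successive gaps exceed $w^{1-\eta}$. The expected number of such tuples is at most
$$
CLw^{\nu-1}\Big(CL\sum_{j>w^{-\eta}}j^{-\nu}\Big)^M\le\big(Cw^{\eta(\nu-1)/2}\big)^{M+1}.
$$
This is below $w^{\alpha^2}$ when $M$ is large enough. ∎

We call a function *sparse* if its near-zeros have such a cover. A sparse function has at most $2Mw^{-\eta}$ near-zeros.

### 2.3. The Reflection at Scale $h$

The cost of changing the sign of part of a Gaussian vector is governed by a mutual information.

**Lemma 2.2.** *Let $(Z^+,Z^-)$ be a nondegenerate centered Gaussian vector in $\mathbb R^n\times\mathbb R^n$ with density $\mathsf p$. Put $\tilde{\mathsf p}(z^+,z^-)=\mathsf p(z^+,-z^-)$ and*
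$$
I=\frac12\log\frac{\det\operatorname{Cov}(Z^+)\,\det\operatorname{Cov}(Z^-)}{\det\operatorname{Cov}(Z^+,Z^-)}.
$$
*Then $\int\sqrt{\mathsf p\tilde{\mathsf p}}=e^{-I}$ and $\int\mathsf p\wedge\tilde{\mathsf p}\ge e^{-I-\sqrt{2I}}$.*

*Proof.* After separate linear changes of $Z^+$ and $Z^-$, the pairs $(Z_j^+,Z_j^-)$ are independent, with unit variances and correlations $r_j$. Then $I=-\frac12\sum\log(1-r_j^2)$. Let $\mathsf q$ be the density under which all coordinates are independent, with $z_j^\pm\sim N(0,1-r_j^2)$. Direct calculation gives
$$
\mathsf p=e^{-I+\ell}\mathsf q,\qquad \tilde{\mathsf p}=e^{-I-\ell}\mathsf q,\qquad \ell=\sum_j\frac{r_jz_j^+z_j^-}{1-r_j^2}.
$$
This proves the first claim. Since $\int\ell^2\mathsf q=\sum r_j^2\le2I$, Jensen's inequality gives $\int e^{-|\ell|}\mathsf q\ge e^{-\sqrt{2I}}$, which proves the second. ∎

Changing the sign of $g$ to the right of a fixed point would create a jump. We instead write $g$ as a smoothing, at scale $h$, of a rougher process, and change the sign of that process.

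**Lemma 2.3.** *Fix $t\in(0,1)$ and $h\in(0,1)$. There are a probability measure $\mathsf P$, a measurable involution $R$, an $R$-invariant measure $\mathsf M\le\mathsf P$, and $L^2(\Omega)$-valued variables $g^+,g^-$ with the following properties.*

1. *Under $\mathsf P$, the sum $g^-+g^+$ has the law of $g$. Moreover, $g^-\circ R=g^-$ and $g^+\circ R=-g^+$.*
2. *The function $g^+$ vanishes on $[0,t]$, and $\mathbb E\|g^-\|^2_{L^2(t+d,1)}\le Ch^{-1}e^{-d/h}$ for $0<d<1-t$.*
3. *The mass of $\mathsf M$ is at least $e^{-I-\sqrt{2I}}$, where $I=\frac{\alpha^2}2\log\frac1h$.*

*Proof.* Let $\mathsf P$ be the law of the centered stationary Gaussian sequence $(y_j)_{j\in\mathbb Z}$ with Toeplitz symbol
$$
\mathsf s(\vartheta)=\Big(\cos^2\frac\vartheta2+h^2\sin^2\frac\vartheta2\Big)^\alpha=\Big(\frac{1+h}2\Big)^{2\alpha}|1+re^{\mathrm i\vartheta}|^{2\alpha},\qquad r=\frac{1-h}{1+h}.
$$
Let $R$ change the sign of $y_j$ for $j\ge0$, and put $\mathsf M=\mathsf P\wedge(\mathsf P\circ R^{-1})$.

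Here $|l_j|=\alpha r^j/j$ for $j\ge1$. By (5), the mutual information between $(y_{-n},\dots,y_{-1})$ and $(y_0,\dots,y_{n-1})$ satisfies
$$
\frac12\log\frac{D_n(\mathsf s)^2}{D_{2n}(\mathsf s)}\longrightarrow-\frac{\alpha^2}2\log(1-r^2)=\frac{\alpha^2}2\log\frac{(1+h)^2}{4h}\le I.
$$
The overlap of two measures on $\mathbb R^{\mathbb Z}$ is the limit of the overlaps of their finite-dimensional marginals. Lemma 2.2 therefore gives property 3.

Next, let $e_j$ be the Laguerre function with Fourier transform
$$
\hat e_j(\xi)=\int e_j(s)e^{-\mathrm i\xi s}ds=\frac{\sqrt2}{1+\mathrm i\xi}\Big(\frac{1-\mathrm i\xi}{1+\mathrm i\xi}\Big)^j,\qquad j\in\mathbb Z.
$$
These functions form a real orthonormal basis of $L^2(\mathbb R)$. They are supported on $[0,\infty)$ for $j\ge0$ and on $(-\infty,0]$ for $j<0$. For $v\in L^2(\mathbb R)$ put $Y(v)=\sum_jy_j\langle v,e_j(\cdot-t)\rangle$. The substitution $\xi=\tan(\vartheta/2)$ gives
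$$
\mathbb E\,Y(v)^2=\frac1{2\pi}\int|\hat v(\xi)|^2\Big(\frac{1+h^2\xi^2}{1+\xi^2}\Big)^\alpha d\xi\le\|v\|_2^2.
$$
Let $G(s)=s^{\alpha-1}e^{-s/h}1_{s>0}/(\Gamma(\alpha)h^\alpha)$. Since $|\hat G(\xi)|^2=(1+h^2\xi^2)^{-\alpha}$, the process $s\mapsto Y(G(s-\cdot))$ has spectral density $S$. It is the sum of
$$
g^+=\sum_{j\ge0}y_j\,(G*e_j)(\cdot-t)\qquad\text{and}\qquad g^-=\sum_{j<0}y_j\,(G*e_j)(\cdot-t).
$$
Both series converge in mean square in $L^2(\Omega)$. Define them as limits along a fixed almost surely convergent subsequence, and as zero where convergence fails. The set of convergence is $R$-invariant, so property 1 holds.

The supports show that $g^+=0$ on $[0,t]$. For $s\ge t+d$ we have $\mathbb E\,g^-(s)^2\le\int_d^\infty G^2\le Ch^{-1}e^{-d/h}$. This gives property 2. ∎

### 2.4. Limiting Behavior of the Testing Error

Say that $\beta$ and $\beta'$ *differ by a reflection* if there are $0<s_1<s_2<1$ and continuous functions $u_1,u_2$, vanishing on $[s_1,1]$ and $[0,s_2]$ respectively, such that
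$$
X\beta-(u_1+u_2)\in\mathcal H_K,\qquad X\beta'-(u_1-u_2)\in\mathcal H_K.
$$
For example, suppose that $x_1$ agrees with an element of $\mathcal H_K$ on $[s_1,1]$, that $x_2$ does so on $[0,s_2]$, and that any other covariates, such as an intercept, lie in $\mathcal H_K$. Then changing the sign of $\beta_2$ is a reflection. There is no restriction on the roughness of $x_1$ and $x_2$ elsewhere.

**Proposition 2.1.** *Let $\nu>1$. If $\beta$ and $\beta'$ differ by a reflection, then*
$$
\|P_\beta\wedge P_{\beta'}\|\ge c^{-\kappa-o(1)}\qquad\text{as }c\to\infty.
$$

*Proof.* Let $P^\pm$ be the law of the data when $f=u_1\pm u_2+g$. A Cameron–Martin density has finite moments of all orders. Hölder's inequality therefore gives
$$
P^+(E)\le C_\epsilon P_\beta(E)^{1-\epsilon},\qquad P^-(E)\le C_\epsilon P_{\beta'}(E)^{1-\epsilon}
$$
for every event $E$ and $\epsilon\in(0,1)$, with $C_\epsilon$ independent of $c$. So it suffices to bound $\|P^+\wedge P^-\|$ from below.

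Take $w=c^{-(1+\eta)/(2\alpha)}$ and $h=w/\log^2c$. Fix a grid point $t$ with $W=[t-w,t+2w]\subset[s_1,s_2]$, and apply Lemma 2.3. Write $g=g^-+g^+$ and $\tilde g=g\circ R=g^--g^+$. Let $E_t$ be the event that $g$ and $\tilde g$ are both sparse, both have Hölder norm at most $\log c$, and
$$
\|g^-\|_{L^2(t+w,1)}\le w^\alpha.
$$
Since $\mathsf M\le\mathsf P$ and $\mathsf M$ is $R$-invariant, Lemma 2.1 and property 2 give $\mathsf M(E_t^c)\le3w^{\alpha^2}$. By property 3, uniformly in $t$,
$$
\mathsf M(E_t)\ge w^{\alpha^2/2+o(1)}. \tag{6}
$$

On $E_t$ we have $\|g^\pm\|_{\nu'}\le\log c$. Apply (4) to $g^+$ with $W'=[t-w,t]$, and to $g^-$ with $W'=[t+w,t+2w]$. This gives $|g|,|\tilde g|\le Lw^\nu$ on $W$. In particular, $t$ is a near-zero of both functions.

Put $f=u_1+u_2+g$ and $\tilde f=u_1-u_2+\tilde g$. Then $f=\tilde f$ on $[0,t]$, and $f+\tilde f=2g^-$ on $[t+w,1]$. Hence, on $E_t$,
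$$
c\,\big\||f|-|\tilde f|\big\|_2^2\le c(L^2+4)w^{2\alpha}=(L^2+4)c^{-\eta}\to0.
$$

Now fix any test between $P^+$ and $P^-$. Let $\pi_\pm(v)$ be its conditional error probability under $P^\pm$ when the Gaussian path equals $v$. By (3), $\pi_+(g)+\pi_-(\tilde g)\ge\frac12$ on $E_t$. Integrate over $E_t$ against $\mathsf M$, using $R$-invariance for the second term. This yields
$$
\tfrac12\mathsf M(E_t)\le\mathbb E\Big[\big(\pi_+(g)+\pi_-(g)\big)\,1\{g\text{ is sparse and }t\text{ is a near-zero of }g\}\Big].
$$
The right side involves only the Matérn law of $g$. There are at least $w^{-1}/C$ choices of $t$, and the corresponding indicators sum to at most $2Mw^{-\eta}$. Summing over $t$ and using (6),
$$
\mathbb E[\pi_+(g)+\pi_-(g)]\ge w^{\alpha^2/2-1+\eta+o(1)}.
$$
Since $(\alpha^2/2-1)/(2\alpha)=\kappa$, letting $\eta\downarrow0$ completes the proof. ∎

## 3. Recovering the Fixed Effects at the Optimal Rate

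We now show that $\kappa$ cannot be decreased. In this section $p\ge2$, $0<\theta<1$, $0<a_1<\dots<a_p<1$, and
$$
x_j(s)=|s-a_j|^\theta,\qquad \mathcal B=\{\beta:1\le|\beta_j|\le2\text{ for all }j\}. \tag{7}
$$
We take $w=c^{-1/(2\alpha)}$ and $T=\log(1/w)$. All bounds are uniform over $\beta\in\mathcal B$.

Call a grid point $t$ *flat* for $F$ if $|F^{(j)}(t)|\le Lw^{\nu-j}$ for $0\le j<m$. With $\delta=\alpha-m\in(-\frac12,\frac12]$, we have the identity
$$
\sum_{j=0}^{m-1}(\nu-j)+\frac{\delta^2}2=\frac{\alpha^2}2. \tag{8}
$$
The sum will account for the probability that a given point is flat. The term $\delta^2/2$ will account for the probability that the correlations across that point are misleading.

### 3.1. Local Estimates

Let $\mathcal V=\operatorname{span}\{1,z,\dots,z^{m-1},z^\theta\}\subset C[0,1]$, with the supremum norm.

**Lemma 3.1.** *From a Poisson process on $[0,1]$ with intensity $F^2$, where $F$ is continuous, one can compute $\hat v\in\mathcal V$ such that, for every $y\ge1$, with probability at least $1-Ce^{-y^2}$,*
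$$
\min_\pm\|\hat v\mp F\|_\infty\le C\big(y+\operatorname{dist}(F,\mathcal V)\big).
$$
*The constant $C$ does not depend on $F$.*

*Proof.* A product of two nonzero elements of $\mathcal V$ is nonzero, by analyticity on $(0,1)$. By compactness, the products of unit elements are equicontinuous and have norms bounded below. There is therefore a fixed partition of $[0,1]$ into intervals $U_i$ such that
$$
\max_i\Big|\int_{U_i}vv'\Big|\ge C^{-1}\|v\|_\infty\|v'\|_\infty\qquad(v,v'\in\mathcal V).
$$
Apply this to $v-v'$ and $v+v'$. One of these has norm at least $(\|v\|_\infty+\|v'\|_\infty)/2$, so
$$
\min_\pm\|v\mp v'\|_\infty\le C\max_i\big|\|v\|_{L^2(U_i)}-\|v'\|_{L^2(U_i)}\big|. \tag{9}
$$

Let $N_i$ be the number of events in $U_i$. The Poisson Chernoff bound gives $|\sqrt{N_i}-\|F\|_{L^2(U_i)}|\le y$ with probability at least $1-2e^{-y^2}$. From a countable dense subset of $\mathcal V$, choose $\hat v$ minimizing $\max_i|\sqrt{N_i}-\|v\|_{L^2(U_i)}|$ to within $1$. Now apply (9) to $\hat v$ and a best approximation of $F$. ∎

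On an interval $W$ of length $w$ or $2w$, we apply the lemma to
$$
F(z)=(c|W|/2)^{1/2}f(\inf W+|W|z).
$$
The prefactor is of order $w^{-\nu}$. Take $y=\log c$ and undo the scaling. Whenever $f$ is within $CL^{3/8}w^\nu$ of the rescaled space $\mathcal V$ on $W$, we obtain an estimate $\hat f_W$ that satisfies, with overwhelming conditional probability,
$$
\min_\pm\sup_W|\hat f_W\mp f|<L^{1/2}w^\nu. \tag{10}
$$

This applies to $W=[a_j,a_j+w]$ when $\|g\|_{\nu'}\le\log c$. The approximating element has $z^\theta$-coefficient $\beta_jw^\theta$. Reading off this coefficient from $\hat f_W$ gives $\hat b_j\in[1,2]$ such that, with overwhelming probability,
$$
\big|\hat b_j-|\beta_j|\big|\le Lw^{\nu-\theta}. \tag{11}
$$
It remains to find the relative signs.

### 3.2. Correlations Across a Point

For $\Delta>0$, let $b(x)=\prod_{l=0}^m(x-e^{-l\Delta})=\sum_{l=0}^{m+1}b_lx^l$, and define
$$
V^\pm_{t,j}(F)=e^{\nu j\Delta}\sum_{l=0}^{m+1}b_l\,F\big(t\pm e^{-(j+l)\Delta}\big).
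$$
Each functional uses one side of $t$ and annihilates polynomials of degree at most $m$. Consequently,
$$
\phi(\xi)=\sum_lb_l\exp(\mathrm i\xi e^{-l\Delta})\qquad\text{satisfies}\qquad|\phi(\xi)|\le C\min(1,|\xi|^{m+1}).
$$

Let $B$ be Hermitian complex white noise with $\mathbb E|dB|^2=d\xi/2\pi$. The scale-invariant counterparts of $V^\pm_{t,j}(g)$ are the real Gaussian variables
$$
Z_j^\pm=e^{\nu j\Delta}\int\phi(\pm e^{-j\Delta}\xi)\,|\xi|^{-\alpha}\,dB(\xi).
$$

**Lemma 3.2.** *The sequence $(Z_j^+,Z_j^-)$ is stationary, with covariances $O(e^{-|j|\Delta/2})$ at lag $j$. The covariance matrix of $N$ consecutive pairs has an inverse of norm $O(N^2)$. If $\Delta$ is small enough, the mutual information $I_N$ between $(Z_j^+)_{j=1}^N$ and $(Z_j^-)_{j=1}^N$ satisfies*
$$
\lim_{N\to\infty}\frac{I_N}{N\Delta}\ge\frac{\delta^2}2-\eta.
$$

*Proof.* The sequences $(Z^++Z^-)/2$ and $(Z^+-Z^-)/2$ are independent, because $\operatorname{Re}\phi$ is even and $\operatorname{Im}\phi$ is odd. Substituting $\xi=e^u$, their covariances at lag $j$ are $\pi^{-1}\int\psi_\pm(u)\psi_\pm(u-j\Delta)\,du$, where
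$$
\psi_+(u)=e^{-\nu u}\operatorname{Re}\phi(e^u),\qquad\psi_-(u)=e^{-\nu u}\operatorname{Im}\phi(e^u).
$$
Since $|\psi_\pm(u)|\le Ce^{-|u|}$, the first claim follows.

For $0<\operatorname{Re}z<1$, the Mellin transform of the cosine gives
$$
\int_0^\infty\operatorname{Re}\phi(\xi)\,\xi^{z-1}d\xi=b(e^{\Delta z})\,\Gamma(z)\cos(\pi z/2).
$$
The same holds for $\operatorname{Im}\phi$ with the sine. These improper integrals are analytic for $-(m+1)<\operatorname{Re}z<1$. Setting $z=-\nu+\mathrm i\omega$ therefore gives the Fourier transforms of $\psi_\pm$.

It follows that, up to a common constant, the two sequences have spectral densities
$$
\mathsf s_\pm(\omega\Delta)=\big|b(e^{-\nu\Delta+\mathrm i\omega\Delta})\big|^2\,\tilde A_\pm(\omega),\qquad|\omega|\le\pi/\Delta,
$$
where
$$
\tilde A_\pm(\omega)=\sum_{l\in\mathbb Z}A_\pm\Big(\omega+\frac{2\pi l}\Delta\Big),\qquad A_\pm(\omega)=|\Gamma(-\nu+\mathrm i\omega)|^2(\cosh\pi\omega\pm\cos\pi\nu).
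$$
By Stirling's formula, $A_\pm(\omega)=O(|\omega|^{-2\nu-1})$ at infinity. Hence $\tilde A_\pm(\omega)\to A_\pm(\omega)$ as $\Delta\to0$, for each $\omega\ne0$.

For fixed $\Delta$, the term $l=1$ bounds $\tilde A_\pm$ away from zero. The function $b(e^{-\nu\Delta+\mathrm i\vartheta})$ has at most one zero on the circle, a simple one at $\vartheta=0$. Thus $\mathsf s_\pm(\vartheta)\ge|1-e^{\mathrm i\vartheta}|^2/C$. A sequence $v$ supported on $N$ consecutive integers satisfies $\sum(v_j-v_{j-1})^2\ge N^{-2}\sum v_j^2$. This proves the second claim.

Finally, the independence above and Szegő's first theorem give
$$
\frac{I_N}{N\Delta}=\frac1{N\Delta}\log\frac{D_N(\mathsf s_++\mathsf s_-)}{\sqrt{D_N(2\mathsf s_+)D_N(2\mathsf s_-)}}\longrightarrow\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\log\frac{\tilde A_++\tilde A_-}{2(\tilde A_+\tilde A_-)^{1/2}}\,d\omega.
$$
The integrand is nonnegative, and $\cos^2\pi\nu=\sin^2\pi\delta$. By Fatou's lemma, the lower limit of the right side as $\Delta\to0$ is at least $J(\delta)/4\pi$, where
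$$
J(\delta)=-\int_{\mathbb R}\log\Big(1-\frac{\sin^2\pi\delta}{\cosh^2\pi\omega}\Big)d\omega.
$$
We have $J(0)=0$ and, for $|\delta|<\frac12$,
$$
J'(\delta)=\int_{\mathbb R}\frac{\sin2\pi\delta}{\cosh y+\cos2\pi\delta}\,dy=4\pi\delta.
$$
So $J(\delta)=2\pi\delta^2$, and this extends to $\delta=\frac12$ by monotone convergence. ∎

### 3.3. The Relative Signs

We describe a test for the sign of $\beta_1\beta_2$. The same construction applies to any two consecutive coefficients. Put
$$
\rho=(\log c)^{-2/(1-\theta)},\qquad D=[a_1+\rho,a_2-\rho].
$$
On $D$, the derivatives of $X\beta$ up to order $m+1$ are bounded by a power of $\log c$.

Fix $\Delta$ as in Lemma 3.2 and an integer $n\ge(2M^2+2)/\eta$. Put $r_k=e^{-kT/n}$. Call an integer $k$ *admissible* if $\eta n\le k\le(1-\eta)n-1$, so that $w^{1-\eta}\le r_{k+1}<r_k\le w^\eta$. For admissible $k$, let
$$
\mathcal N_k=\{j\in\mathbb Z:(k+\eta)T/n\le j\Delta\le(k+1-\eta)T/n\}.
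$$
For $j\in\mathcal N_k$, the functionals $V^\pm_{t,j}$ use only points whose distance from $t$ lies in $[2r_{k+1},r_k/2]$.

Let $\mathsf p_k$ be the density of $(Z_j^+,Z_j^-)_{j\in\mathcal N_k}$, and put $\ell_k=\frac12\log(\mathsf p_k/\tilde{\mathsf p}_k)$, in the notation of Lemma 2.2. This is a bilinear form in $(z^+,z^-)$, with norm $O(T^2)$ and $O(T)$ variables. Hence:

> **(S)** If the arguments of $\ell_k$ are $O(T)$ and each is changed by $O(w^{\eta/3})$, then $\ell_k$ changes by $o(1)$.

Write $\ell_{t,k}(F)$ for the value of $\ell_k$ at $(V^\pm_{t,j}(F))_{j\in\mathcal N_k}$. Call a function $F$ on $D$ *regular* if it satisfies the following four conditions.

- **(R1)** $F$ is sparse and $\|F\|_{\nu'}\le L^{1/8}$.
- **(R2)** $|F'|\ge1$ on $[a_1+\rho,a_1+3\rho]$ and on $[a_2-3\rho,a_2-\rho]$.
- **(R3)** $|V^\pm_{t,j}(F)|\le2T$ for all grid points $t\in[a_1+2\rho,a_2-2\rho]$, all admissible $k$ and all $j\in\mathcal N_k$.
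- **(R4)** $\sum_{k\in\mathcal K}\ell_{t,k}(F)\ge1$ for every flat point $t\in[a_1+2\rho,a_2-2\rho]$ and every set $\mathcal K$ of at least $(1-3\eta)n$ admissible integers.

Since $Lw^{\nu-1}<1$, condition (R2) places every flat point in the interval used in (R4). For regular $F$, define
$$
\operatorname{sg}(F)=-\operatorname{sign}\big(F'(a_1+\rho)\,F'(a_2-\rho)\big).
$$

**Lemma 3.3.** *There is a constant $C_0$, depending only on $\nu$, such that with probability at least $1-w^{\alpha^2/2-1-C_0\eta}$, the function $f=X\beta+g$ is regular and $\operatorname{sg}(f)=\operatorname{sign}(\beta_1\beta_2)$.*

*Proof.* By Lemma 2.1 and the bound $\|g\|_{\nu'}\le\log c$, condition (R1) fails with probability $O(w^{\alpha^2})$. On the two intervals in (R2), the derivative of the adjacent cusp has size of order $\log^2c$, while the rest of $f'$ is $O(\log c)$. This gives (R2) and the value of $\operatorname{sg}(f)$.

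Fix $t$, and put $S_0(\xi)=|\xi|^{-2\alpha}>S(\xi)$. With an independent copy $B'$ of $B$, we may realize $g$ as
$$
g(s)=\int e^{\mathrm i\xi(s-t)}\Big(SS_0^{-1/2}\,dB+(S-S^2/S_0)^{1/2}\,dB'\Big). \tag{12}
$$
Since $S_0-S\le C|\xi|^{-2\alpha-1}$, for $j\in\mathcal N_k$ we have
$$
\mathbb E\big(Z_j^\pm-V^\pm_{t,j}(g)\big)^2=\frac{e^{2\nu j\Delta}}{2\pi}\int|\phi(e^{-j\Delta}\xi)|^2(S_0-S)\,d\xi\le Ce^{-j\Delta}\le Cw^\eta.
$$
By Taylor's theorem, $|V^\pm_{t,j}(X\beta)|\le(\log c)^Cw^\eta$. So, with overwhelming probability, all relevant $j$ satisfy
$$
|Z_j^\pm|\le T,\qquad|V^\pm_{t,j}(f)-Z_j^\pm|\le w^{\eta/3}. \tag{13}
$$
A union bound over $t$ gives (R3).

Now fix $\mathcal K$ as well. If (13) holds and (R4) fails at $(t,\mathcal K)$, then $t$ is flat and, by (S), the event
$$
H=\Big\{\sum_{k\in\mathcal K}\ell_k(Z)<2,\quad|Z_j^\pm|\le T\text{ for all }j\in\textstyle\bigcup_{k\in\mathcal K}\mathcal N_k\Big\}
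$$
occurs. This event depends only on $B$. In (12), the contribution of $B'$ to $(g^{(j)}(t))_{j<m}$ is a nondegenerate Gaussian vector whose law does not depend on $t$ or $c$. Its density is bounded, so
$$
\mathbb P(t\text{ is flat}\mid B)\le CL^mw^{\sum_{j<m}(\nu-j)}. \tag{14}
$$

To bound $\mathbb P(H)$, let $\Sigma$ be the joint covariance matrix of the blocks $k\in\mathcal K$, and let $\Sigma_0$ be its block-diagonal part. Their dimension is $O(T)$. Lemma 3.2 gives
$$
\|\Sigma_0^{-1}\|=O(T^2),\qquad\|\Sigma-\Sigma_0\|=O(Te^{-\eta T/n}).
$$
On the cube where all coordinates are at most $T$ in absolute value, the joint density is therefore at most $2\prod_k\mathsf p_k$. By Lemma 2.2, $\int e^{-\ell_k}\mathsf p_k=\exp(-I_{|\mathcal N_k|})$. Also $\Delta\sum_{k\in\mathcal K}|\mathcal N_k|\ge(1-5\eta)T$, and $\delta^2/2\le1/8$. Markov's inequality and Lemma 3.2 now give
$$
\mathbb P(H)\le2e^2\exp\Big(-\sum_{k\in\mathcal K}I_{|\mathcal N_k|}\Big)\le Cw^{\delta^2/2-2\eta}. \tag{15}
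$$

Multiply (14) by (15), and sum over the $O(w^{-1})$ points $t$ and the at most $2^n$ sets $\mathcal K$. The identity (8) gives the stated bound. ∎

The next lemma is deterministic. It shows that local agreement up to sign determines $\operatorname{sg}$, even when several flat points lie close together. Write $W_t=[t-w,t+w]$.

**Lemma 3.4.** *Let $F$ and $\tilde F$ be regular. Suppose that for each grid point $t$ with $W_t\subset D$ there is a sign $\sigma_t$ such that $|\tilde F-\sigma_tF|\le2L^{1/2}w^\nu$ on $W_t$. Then $\operatorname{sg}(F)=\operatorname{sg}(\tilde F)$.*

*Proof.* Suppose that $\operatorname{sg}(F)\ne\operatorname{sg}(\tilde F)$. On the first and last windows, $\sigma_t=\operatorname{sign}(F'\tilde F')$. Indeed, otherwise (R2) would give $\sup_{W_t}|\tilde F-\sigma_tF|\ge2w>2L^{1/2}w^\nu$. The first and last signs therefore differ.

Call $t$ a *switch* if $\sigma_t\ne\sigma_{t+w}$. The number of switches is odd. At a switch, $|F|$ and $|\tilde F|$ are at most $2L^{1/2}w^\nu$ on $[t,t+w]$. By (4) and (R1), every switch is flat for both functions.

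By sparseness, the distances between switches lie in at most $M^2$ intervals of length $2w^{1-\eta}$. Each of these meets at most two of the admissible ranges $[r_{k+1},r_k]$. Let $\mathcal K$ be the set of admissible $k$ for which $[r_{k+1},r_k]$ contains no distance between switches. Then
$$
|\mathcal K|\ge(1-2\eta)n-2-2M^2\ge(1-3\eta)n.
$$

For $k\in\mathcal K$, being at distance less than $r_{k+1}$ is an equivalence relation on the switches, because $2r_{k+1}<r_k$. The resulting partitions become finer as $k$ increases. Every partition of a set of odd size has a class of odd size. We can therefore choose a switch $t$ whose class has odd size for every $k\in\mathcal K$.

Fix $k\in\mathcal K$. An odd number of switches lie within $r_{k+1}$ of $t$, and all others are farther than $r_k$ from $t$. So, at distances in $[2r_{k+1},r_k/2]$ from $t$, the signs take one value $\varsigma$ on the right and the value $-\varsigma$ on the left. For $j\in\mathcal N_k$ this gives
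$$
\big|V^\pm_{t,j}(\tilde F)\mp\varsigma V^\pm_{t,j}(F)\big|\le CL^{1/2}w^\nu r_{k+1}^{-\nu}\le w^\eta.
$$
By bilinearity, (R3) and (S), we obtain $\ell_{t,k}(\tilde F)=-\ell_{t,k}(F)+o(1)$. Thus $F$ and $\tilde F$ cannot both satisfy (R4) at $(t,\mathcal K)$, a contradiction. ∎

We can now match the lower bound.

**Proposition 3.1.** *Let $\nu>1$, and let the covariates and $\mathcal B$ be as in (7). For each $1\le j<p$,*
$$
\inf_{\hat\sigma}\ \sup_{\beta\in\mathcal B}P_\beta\big(\hat\sigma\ne\operatorname{sign}(\beta_j\beta_{j+1})\big)=c^{-\kappa+o(1)}.
$$

*Proof.* Multiplying each $x_i$ by a smooth cutoff equal to one near $a_i$ changes it by an element of $\mathcal H_K$. Hence changing the signs of $\beta_{j+1},\dots,\beta_p$ is a reflection, and Proposition 2.1 gives the lower bound.

For the upper bound, we take $j=1$ to match the notation above. Set $\hat\sigma=1$ if there is a regular $F$ with $\operatorname{sg}(F)=1$ such that (10) holds, with $F$ in place of $f$, on every window $W_t\subset D$. Otherwise set $\hat\sigma=-1$. This is an open condition on finitely many local estimates, so $\hat\sigma$ is measurable.

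If $f$ is regular, then (R1) ensures that (10) holds on all these windows with overwhelming conditional probability. In that case Lemma 3.4 gives $\hat\sigma=\operatorname{sg}(f)$. By Lemma 3.3, the error probability is $O(w^{\alpha^2/2-1-C_0\eta})$. Now let $\eta\downarrow0$. ∎

### 3.4. The Minimax Risk

Combining the signs with the magnitudes gives the risk of estimating the whole coefficient vector.

**Corollary 3.1.** *Let $\nu>1$, and let the covariates and $\mathcal B$ be as in (7). Then (2) holds for every $q>0$, with the supremum taken over $\mathcal B$. For $q=2$, the term $\kappa$ is strictly the smaller one if and only if $\theta<\alpha-\alpha^2/4$.*

*Proof.* Use the magnitudes $\hat b_j$ from (11) and the consecutive relative signs from Proposition 3.1. The loss is bounded, and it is at most $C(Lw^{\nu-\theta})^q$ outside an event of probability at most $c^{-\kappa+o(1)}$. Letting $\eta\downarrow0$ gives the upper bound.

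For the lower bound, let $d(\beta,\beta')=\min_\pm|\beta\mp\beta'|$. This is a pseudometric, so the minimax risk is at least
$$
\tfrac12\big(d(\beta,\beta')/2\big)^q\,\|P_\beta\wedge P_{\beta'}\|
$$
for any two points of $\mathcal B$. Take $\beta=(1,\dots,1)$. The choice $\beta'=(1,-1,\dots,-1)$ gives the bound $c^{-\kappa-o(1)}$.

Next take $\beta'=(1+\epsilon w^{\nu-\theta},1,\dots,1)$. Write $x_1=x^\sharp+x^\flat$, where $x^\sharp(s)=x_1(s)\chi((s-a_1)/w)$ and $\chi$ is a smooth, compactly supported function equal to one near zero. Scaling gives $\sqrt c\,\|x^\sharp\|_2\le Cw^{\theta-\nu}$. A smooth dyadic partition around $a_1$ gives
$$
\|x^\flat\|_{\mathcal H_K}\le C\sum_{l\ge0}(2^lw)^{\theta-\nu}\le Cw^{\theta-\nu}.
$$
Apply (3) to the shift in the direction $x^\sharp$, and the Cameron–Martin formula to the shift in the direction $x^\flat$. This yields $\mathrm{TV}(P_\beta,P_{\beta'})\le C\epsilon$. For small fixed $\epsilon$, the risk is therefore at least $w^{q(\nu-\theta)}/C$.

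The last assertion is a rearrangement of $\kappa<(\nu-\theta)/\alpha$. ∎

The term $\kappa$ is caused by the square in (1), as the following comparison shows.

**Proposition 3.2.** *Keep the assumptions of Corollary 3.1, but let the intensity be $ce^{f}$. Then*
$$
\inf_{\hat\beta}\sup_{\beta\in\mathcal B}\mathbb E_\beta|\hat\beta-\beta|^q\le c^{-q(\nu-\theta)/(2\alpha)+o(1)}.
$$

*Proof.* Choose the intervals $U_i$ so short that every $v\in\mathcal V$ satisfies $|v|\ge\|v\|_\infty/2$ throughout one of them. Then
$$
\|v-v'\|_\infty\le2\max_i\Big|\log\int_{U_i}e^v-\log\int_{U_i}e^{v'}\Big|\qquad(v,v'\in\mathcal V).
$$
Rescale $[a_j,a_j+w]$ to $[0,1]$. With overwhelming probability, $\sup|f|\le\eta T$, and $f$ is within $Lw^\nu$ of some $v\in\mathcal V$ with $z^\theta$-coefficient $\beta_jw^\theta$. The counts $N_i$ then have means at least $w^{-2\nu+\eta}/C$. So, with overwhelming probability,
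$$
\Big|\log\frac{N_i}{cw}-\log\int_{U_i}e^v\Big|\le w^{\nu-\eta}+Lw^\nu.
$$
Fit $v$ to these values as in Lemma 3.1, read off $\beta_j$, and truncate to $[-2,2]$. The error is at most $C(w^{-\eta}+L)w^{\nu-\theta}$ with overwhelming probability. Now let $\eta\downarrow0$. ∎

## 4. Discussion

For a Matérn latent process with $\nu>1$ on an interval, we have shown that covariates with separated rough parts leave an error probability of at least $c^{-\kappa-o(1)}$ in their relative sign, and that cusp covariates attain this exponent. For the common choices $\nu=3/2$ and $\nu=5/2$, the exponent is $1/4$ and $7/12$ respectively. The bound holds even when the kernel and the magnitudes of the coefficients are known. No change of penalty, prior or optimization method in the framework of [12] can improve on it.

This matters for the interpretation of fitted coefficients. When $\kappa$ is the smaller exponent in (2), the risk is governed by rare errors of order one, which the curvature of the likelihood at a single mode does not measure. The reflection leaves the product $\beta_jf(a_j)$ essentially unchanged. Our lower bound is therefore no obstacle to learning whether a covariate raises or lowers the intensity near its own cusp.

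Several questions remain. The estimator of Section 3 was designed to establish the exponent, and we have not determined whether the representer estimator of [12] attains it. We have not identified the factors hidden in $c^{o(1)}$, and we have not treated $\nu\le1$. Finally, the reflection uses the fact that a single point disconnects an interval, so planar domains require a different analysis.
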